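# Stein without a Model: Admissibility of Learning Rules on Every Data Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein's improvement of least squares rests on assumptions about the noise. Once all such assumptions are dropped, the sample mean becomes admissible in every dimension. We ask whether least squares regression does too, and show that it does not. For every sample size $n$ and dimension $d$ above an absolute constant, another rule has no larger squared prediction error under any distribution, and smaller error under some.

The underlying inequality is deterministic. On every design with balanced leverages and small coherence, the new rule has smaller leave-one-out error for every response vector that is not fitted exactly. The gain has James–Stein order. Gaussian designs qualify with high probability when $d\ge C\log n$ and $d/n$ is bounded away from one.

Under log loss we determine which strictly positive forecasts are admissible for the leave-one-out score. They are exactly the full conditionals of recurrent Gibbs samplers. Under a mild local condition, every translation-equivariant forecaster in dimension three or more is strictly beaten on every data set.

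## 1 Introduction

The standard example of an inadmissible learning rule is least squares in the Gaussian linear model. With three or more covariates, multiplying its predictions by a factor computed from the sample $R^2$ lowers the prediction error at every coefficient vector (Stein, 1960; Baranchik, 1973; Copas, 1983). The proof averages over the noise and uses its Gaussian form. Extensions replace that form by elliptical symmetry (Cellier et al., 1989), by martingale representations (Evans and Stark, 1996), or by approximate Stein identities (Fathi et al., 2022). Each keeps some assumption on the noise.

Learning theory makes no such assumption, and without it the evidence points the other way. The sample mean and the empirical distribution function are admissible in the fully nonparametric model (Meeden et al., 1985; Cohen and Kuo, 1985). Several sample means remain jointly admissible (Joshi, 1979), and combining problems with finite sample spaces creates no Stein effect (Gutmann, 1982). For regression, empirical risk minimization is known to be admissible up to constant factors in well-specified models (Chatterjee, 2014; Kur et al., 2023). Modifications of least squares are known to have better worst-case guarantees (Forster and Warmuth, 2002). To our knowledge, the exact distribution-free question has remained open:

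> Is there a rule that predicts at least as well as least squares under every distribution, and better under some?

The same question arises for density forecasts under log loss. Admissibility has been linked to recurrence since Brown (1971) and Eaton (1992). For predictive densities, domination and admissibility results are available in normal models (Komaki, 2001; Brown et al., 2008; Boisbunon and Maruyama, 2014), and a recurrence criterion is available for flat-prior prediction in symmetric location models (Takanashi and McAlinn, 2023, 2026). These results compare risks inside a specified model.

**Practical motivation: replacing a default.** An agnostic learner allows the regression function to be nonlinear and the noise to be skewed, heteroscedastic or heavy-tailed. A domination theorem at that level of generality says that the default rule can be replaced with no increase in risk, whatever the data source.

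We prove three groups of results.

1. *Least squares is inadmissible without a model.* We construct a rule whose leave-one-out squared error never exceeds that of least squares. On regular designs it is smaller by an explicit amount (Theorem 3.5). This answers the question above for all sufficiently large $n$ and $d$ (Corollary 3.7).

2. *An exact criterion under log loss.* Strictly positive leave-one-out forecasts are admissible if and only if they are compatible and their imputation chain is recurrent (Theorem 4.4). Equivariance rules out recurrence from dimension three on, and in every dimension if it includes changes of scale (Theorem 4.5).

3. *Separation of the two losses.* The threshold three is sharp under log loss. Under squared loss dimension alone is not enough: there are designs of every dimension on which least squares cannot be improved (Propositions 5.1 and 5.2).

**Roadmap.** Section 2 reduces risk comparisons to inequalities between leave-one-out scores. Sections 3 and 4 treat the two losses and can be read independently. Section 5 gives the obstructions, Section 6 evaluates the gain in a linear model, and Section 7 lists what remains open.

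## 2 Basic Objects

Throughout, $N=n+1\ge2$. A data set consists of covariates $z=(z_1,\dots,z_N)$ and responses $y=(y_1,\dots,y_N)$. We write $y_{-i}$ for $y$ with its $i$th entry deleted, $|\cdot|$ for the Euclidean norm, and $u_1,\dots,u_N$ for the standard basis of $\mathbb R^N$.

**Definition 2.1 (Learning rule and risk).** A *learning rule* $f$ is a measurable map from $n$ training pairs and one test covariate to a prediction. It is symmetric in the training pairs. Under squared loss the prediction is a real number. Under log loss it is a density for the response.

For a law $P$ of $N$ exchangeable pairs, the *risk* $R(P,f)$ is the expected loss on the last pair after training on the first $n$. A rule is *inadmissible* over a class of laws if another rule has no larger risk throughout the class and smaller risk at some member.

**Definition 2.2 (Blind families and scores).** A family $(f_1,\dots,f_N)$ of functions of $y$ is *blind* if $f_i$ does not depend on $y_i$. A learning rule gives a blind family, with $f_i$ the prediction at $z_i$ from the other $n$ pairs. Conversely, a blind family that is measurable in $(z,y)$ and commutes with relabelling of the pairs defines a learning rule. The *leave-one-out score* is
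$$S_f(z,y)=\sum_{i=1}^N \operatorname{loss}(f_i,y_i).$$

**Lemma 2.3 (From scores to risks).** *Suppose $S_{f'}+\Delta\le S_f$ on every data set, with $\Delta\ge0$ measurable. Then*
$$R(P,f')+N^{-1}\mathbb E_P\Delta\le R(P,f)$$
*for every exchangeable $P$. Under log loss we assume that both losses are integrable.*

*Proof.* The $N$ terms of a score have the same distribution, so $R(P,f)=N^{-1}\mathbb E_PS_f$. ∎

The uniform law on the orderings of one data set is exchangeable. Comparing scores on all data sets is therefore the same as comparing risks under all exchangeable laws, which include all i.i.d. laws.

**Example 2.4 (Least squares, the running illustration).** Let $\mathrm{LS}$ be least squares, with the minimum-norm solution used when there are several. Let the design $Z\in\mathbb R^{N\times d}$ have rows $z_i$ and rank $d$. Write $H=(h_{ij})$ for the orthogonal projection onto its column space, and put
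$$\Pi=I-H,\quad h_i=h_{ii},\quad p_i=1-h_i,\quad \hat y=Hy,\quad e=\Pi y,\quad s=|e|.$$
Since $H^2=H$, we have $\sum_{j\ne i}h_{ij}^2=h_ip_i$.

Assume every $p_i>0$. The leave-one-out residuals are $r_i=e_i/p_i$ (Allen, 1974), so $S_{\rm LS}=|r|^2$. The leave-one-out predictions are $\tilde y=y-r=Jy$, where $J_{ii}=0$ and $J_{ij}=h_{ij}/p_i$ for $j\neq i$. They satisfy
$$\tilde y_i=\hat y_i-h_ir_i,\qquad -\langle \tilde y,e\rangle=\sum_i h_ie_i^2/p_i. \tag{1}$$
If $a:\mathbb R^N\to\mathbb R^N$ is blind, so is $f_i=\tilde y_i+p_ia_i$. Expanding the square gives
$$S_f\le S_{\rm LS}-2\langle a,e\rangle+|a|^2. \tag{2}$$

## 3 Geometry of Least Squares

By (1), shrinking the predictions toward zero never increases the score to first order. This is the effect behind cross-validatory shrinkage (Stone, 1974). The second-order cost in (2) does not vanish when the fit is perfect, so the shrinkage must be scaled by a noise-to-signal ratio. That ratio has to be computed blindly, and a single outlier can change it by a large factor. We handle its numerator by an exact identity and its denominator by a local correction.

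### 3.1 Regular designs

Fix $\delta\in(0,\frac12)$, and let $h=d/N$ be the average leverage. In this section $C$ denotes constants that depend only on $\delta$.

**Definition 3.1 (Regular design).** A design of rank $d$ is *$(\delta,\kappa)$-regular* if
$$\delta h\le h_i\le\min\{h/\delta,\,1-\delta\}\quad\text{for all }i,\qquad |h_{ij}|\le\kappa h\quad\text{for all }i\ne j.$$

Until Theorem 3.5, fix such a design with $\kappa\le\delta^2/6$. We use three auxiliary objects.

The first is the *imputation map* $L_iy=y-r_iu_i$, which replaces $y_i$ by $\tilde y_i$. It is linear and $L_iu_i=0$, so any function of $L_iy$ is independent of $y_i$. The residual $e^{(i)}=\Pi L_iy$ satisfies
$$e^{(i)}_i=0,\qquad e^{(i)}_j=e_j+h_{ij}r_i\ \ (j\ne i),\qquad |e^{(i)}|^2=s^2-e_ir_i\le s^2. \tag{3}$$

The second is the norm given by $\|v\|_h^2=|Hv|^2+h|\Pi v|^2$. Since $\|u_i\|_h^2=h_i+hp_i$,
$$\|u_i\|_h\le C\sqrt h,\qquad \|y-L_iy\|_h\le C\sqrt h\,|e_i|,\qquad \|L_iv\|_h\le C\|v\|_h. \tag{4}$$
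The first identity in (1), together with $|(Hv)_i|\le\sqrt{h_i}\,|Hv|$, gives
$$\|Jv\|_\infty\le C\sqrt h\,\|v\|_h,\qquad |Jv|\le C\|v\|_h. \tag{5}$$

The third is the matrix $B=I-H\operatorname{diag}(h_1,\dots,h_N)^{-1}$. Its off-diagonal entries are $B_{ij}=-h_{ij}/h_j$, and $\Pi B=\Pi$. Hence
$$B_{ii}=0,\qquad |B_{ij}|\le\kappa/\delta,\qquad |Bu_j|\le(\delta h)^{-1/2},\qquad \langle Bx,e\rangle=\langle x,e\rangle\ \text{ for all }x. \tag{6}$$
Thus $B$ moves an adjustment from one coordinate to the others without changing its pairing with the residual.

### 3.2 An exact cubic identity

**Lemma 3.2 (Removing cubes).** *There is a linear map $w\mapsto M(w)$ from $\mathbb R^N$ to the $N\times N$ matrices such that*
$$|M_{ij}(w)|\le\frac2\delta\,|B_{ij}|\,\|w\|_\infty$$
*and, for all $w$ and $y$,*
$$\sum_i e_i\sum_jM_{ij}(w)\,\big(e^{(i)}_j\big)^2=\sum_iw_ie_i^2r_i. \tag{7}$$

*Proof.* Let $M$ have zero diagonal, and put $\gamma_j(M)=p_j^{-2}\sum_{k\ne j}M_{jk}h_{jk}^2$. Expanding with (3),
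$$\sum_{i\ne j}M_{ij}e_i(e_j+h_{ij}r_i)^2=\sum_{i\ne j}\Big(M_{ij}+\frac{2h_{ij}}{p_j}M_{ji}\Big)e_ie_j^2+\sum_j\gamma_j(M)\,e_j^3 .$$
By (6), $e_j=\sum_iB_{ij}e_i$. Substitute this for one factor of each cube, and use $h_{ij}=-h_jB_{ij}$. The display becomes $\sum_{i\ne j}(M+TM)_{ij}e_ie_j^2$, where
$$(TM)_{ij}=B_{ij}\Big(\gamma_j(M)-\frac{2h_j}{p_j}M_{ji}\Big).$$
The same substitution turns the right side of (7) into $\sum_{i\ne j}W_{ij}e_ie_j^2$, with $W_{ij}=B_{ij}w_j/p_j$. It suffices to solve $M+TM=W$.

Write $\|M\|_{\max}$ for the largest absolute entry. We have $|\gamma_j(M)|\le(h_j/p_j)\|M\|_{\max}$, so
$$|(TM)_{ij}|\le\frac3\delta|B_{ij}|\,\|M\|_{\max}\le\tfrac12\|M\|_{\max}.$$
Therefore $M(w)=(I+T)^{-1}W$ exists, and $\|M(w)\|_{\max}\le2\|W\|_{\max}\le\|w\|_\infty/3$. The entrywise bound follows from $M=W-TM$. ∎

**Lemma 3.3 (A blind cubic field).** *There is a blind cubic polynomial map $A:\mathbb R^N\to\mathbb R^N$ such that, for all $y$, $v$ and $i$,*
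$$\langle A,e\rangle\ge(\delta-C\kappa^2)\,hs^4, \tag{8}$$
$$|A_i|\le C\sqrt h\,\|y\|_hs^2,\qquad |\partial_vA_i|\le C\|y\|_h\,s\,\|v\|_h,\qquad |A|\le C\|y\|_hs^2. \tag{9}$$

*Proof.* For $w\in\mathbb R^N$ put
$$Q_i(w)=w_i\,|e^{(i)}|^2+\sum_jM_{ij}(w)\big(e_j^{(i)}\big)^2 .$$
This is linear in $w$. By (3) and (7),
$$\sum_ie_iQ_i(w)=s^2\langle w,e\rangle .$$
Define
$$A_i(y)=-Q_i(JL_iy)=-Q_i(\tilde y)+r_iQ_i(Ju_i). \tag{10}$$
The first expression depends on $y$ only through $L_iy$, so $A$ is blind. Since $(Ju_i)_i=0$ and $\|Ju_i\|_\infty\le\kappa h/\delta$, we have $|Q_i(Ju_i)|\le C\kappa^2hs^2$. Hence
$$\langle A,e\rangle\ge-s^2\langle\tilde y,e\rangle-C\kappa^2hs^4,$$
and (8) follows from (1).

Next, $A_i(y)=\mathcal A_i(y,y,y)$ for the trilinear form
$$\mathcal A_i(v,v',v'')=-(Jv)_i\langle\Pi L_iv',\Pi L_iv''\rangle-\sum_jM_{ij}(JL_iv)\,(\Pi L_iv')_j(\Pi L_iv'')_j .$$
By (3)–(5), $|\mathcal A_i(v,v',v'')|\le C\sqrt h\,\|v\|_h|\Pi v'||\Pi v''|$. This gives the first bound in (9). The second follows from the product rule, because $\sqrt h\,s\le\|y\|_h$ and $\sqrt h\,|\Pi v|\le\|v\|_h$.

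For the third, use (10) and $(e_j^{(i)})^2\le2e_j^2+2h_{ij}^2r_i^2$ for $j\ne i$. They give
$$|A_i|\le|\tilde y_i|s^2+C\|\tilde y\|_\infty\Big(\sum_j|B_{ij}|e_j^2+hr_i^2\Big)+Ch|r_i|s^2 .$$
By (6), the vector $(\sum_j|B_{ij}|e_j^2)_i$ has norm at most $(\delta h)^{-1/2}s^2$. Take Euclidean norms in $i$ and apply (5). ∎

### 3.3 Normalization

The field $A/\|y\|_h^2$ has the size required by (2), but it is not blind. Using a blind denominator creates an error. Outside a bounded number of coordinates that error is small, and on those coordinates we cancel it with $B$.

**Proposition 3.4 (A blind Stein field).** *There is $\kappa=\kappa(\delta)\in(0,\delta^2/6]$ such that every $(\delta,\kappa)$-regular design admits a blind map $a$ with*
$$\langle a,e\rangle\ge\frac\delta2\,\frac{hs^4}{\|y\|_h^2},\qquad |a|^2\le C\,\frac{s^4}{\|y\|_h^2}$$
*for all $y$. The ratios are read as zero at $y=0$.*

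*Proof.* Fix $\lambda>0$ and put
$$D=\|y\|_h^2+\lambda,\qquad \omega=hs^2/D\in[0,1].$$
The fields constructed below are smooth, and no constant depends on $\lambda$. Write $\partial_l$ for $\partial_{u_l}$.

*Step 1: stability under imputation.* If $y'$ lies on the segment from $y$ to $L_iy$, then
$$s(y')\le s(y),\qquad \omega(y')\le C\omega(y). \tag{11}$$
The first inequality follows from (3) and convexity. For the second, (4) gives $\|y'-y\|_h\le C_1\sqrt{\omega D}$, and $\sqrt D$ is 1-Lipschitz for $\|\cdot\|_h$. If $C_1\sqrt\omega\le\frac12$, then $D(y')\ge D/4$. Otherwise $\omega(y')\le1\le4C_1^2\omega$.

*Step 2: the blind quotient.* Put $G=A/D$ and
$$g_i(y)=G_i(L_iy)=A_i(y)/D(L_iy).$$
By (9), $|G_i|\le Cs\sqrt\omega$ and $|\partial_vG_i|\le C\|v\|_h\,s/\sqrt D$. The chain rule, (4) and (11) then give
$$|g_i|\le Cs\sqrt\omega,\qquad |\partial_lg_i|\le C\sqrt\omega. \tag{12}$$
Since $\sum_i\|y-L_iy\|_h^2\le CD$, at most $C$ indices have $D(L_iy)<D/4$. Use (12) for these indices and $|g_i|\le4|A_i|/D$ for the others. With (9), this yields
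$$|g|\le Cs^2/\sqrt D. \tag{13}$$

*Step 3: the error.* Let $X=G-g$. Then $X_i=g_im_i$, where
$$m_i=\frac{D(L_iy)-D}{D}=\frac{-2r_i\hat y_i+h_ir_i^2-he_ir_i}{D}.$$
Measure the weight of coordinate $i$ by
$$t_i=\frac{\hat y_i^2/h+he_i^2}{D}.$$
Then $t_i\le C$ and $|m_i|\le C|e_i|\sqrt{ht_i/D}\le C\sqrt\omega$.

The numerators of $m_i$ and $t_i$ are quadratic forms bounded in absolute value by $C\|y\|_h^2$. By (4), therefore, $|\partial_lm_i|+|\partial_lt_i|\le C\sqrt{h/D}$. Combine this with (12) and the identity $s\sqrt{h/D}=\sqrt\omega$ to obtain
$$|X_i|\le C\omega\sqrt{t_i}\,|e_i|,\qquad |\partial_lX_i|\le C\omega. \tag{14}$$

*Step 4: few coordinates have large weight.* Let $\eta\in(0,1)$ and $\kappa\le\eta/4$. We claim that, at every $y$, at most $C/\eta$ indices have $t_i\ge\eta$.

At most $2/\eta$ indices have $he_i^2\ge\eta D/2$. Let $I_0$ be the set of indices with $\hat y_i^2\ge\eta hD/2$. By Gershgorin's theorem, the principal submatrix of $H$ on $I_0$ has operator norm at most $h/\delta+|I_0|\kappa h$. Since $H\hat y=\hat y$,
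$$\tfrac12|I_0|\,\eta hD\le\sum_{i\in I_0}\hat y_i^2\le(h/\delta+|I_0|\kappa h)\,D .$$
Thus $|I_0|\le4/(\delta\eta)$, which proves the claim.

*Step 5: the correction.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $U_i=\chi(t_i/\eta)X_i$. By (14) and the bound on $\partial_lt_i$, we have $|\partial_lU_i|\le C\omega/\eta$. Both $U_i$ and its derivatives vanish where $t_i<\eta$. Together with (14) and Step 4, this gives
$$|X_i-U_i|\le C\sqrt\eta\,\omega|e_i|,\qquad \|U\|_1\le C\eta^{-1}\omega s,\qquad \|\partial_lU\|_1\le C\eta^{-2}\omega. \tag{15}$$
Define the blind field
$$a_l(y)=g_l(y)+\sum_iB_{li}\,U_i(L_ly).$$
Integrating $\partial_lU$ from $y$ to $L_ly$ and using (11),
$$\|U(L_ly)-U(y)\|_1\le C\eta^{-2}\omega|e_l|.$$
By (6), it follows that
$$a=g+BU+\xi,\qquad |\xi_l|\le C\kappa\eta^{-2}\omega|e_l|.$$
Now $\langle BU,e\rangle=\langle U,e\rangle$. Using (8) and (15),
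$$\langle a,e\rangle=\langle G,e\rangle-\langle X-U,e\rangle+\langle\xi,e\rangle\ge\big(\delta-C\kappa^2-C\sqrt\eta-C\kappa\eta^{-2}\big)\,\omega s^2 .$$
Choose first $\eta$ and then $\kappa$, both depending only on $\delta$, so that the bracket is at least $\delta/2$.

With these choices, $|BU|\le(\delta h)^{-1/2}\|U\|_1\le Cs^2/\sqrt D$, and $|\xi|$ obeys the same bound. By (13), $|a|\le Cs^2/\sqrt D$.

Finally let $\lambda\downarrow0$. The functions $G_i$ and $t_i$ converge at every point, and both vanish at the origin. Hence $a$ converges pointwise to a blind field with the stated bounds. ∎

### 3.4 Domination theorem

From now on, *regular* means $(\delta,\kappa(\delta))$-regular.

**Intuition for Theorem 3.5.** In a linear model with noise variance $\tau^2$, the quantity $h|e|^2$ is of order $d\tau^2$. The gain below is then of order $d^2\tau^4/(|\hat y|^2+d\tau^2)$, the order of the James–Stein gain. Here it holds for each response vector separately, so no average over the noise is needed.

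**Theorem 3.5 (Least squares is dominated on every data set).** *For every $\delta\in(0,\frac12)$ there is $c>0$ with the following property. For all $n$ and $d$ there is a learning rule $f^*$ such that, on every data set,*
$$S_{f^*}\ \le\ S_{\rm LS}-c\,\frac{(h|e|^2)^2}{|\hat y|^2+h|e|^2}\,\mathbf 1\{Z\text{ is regular}\}. \tag{16}$$

*Proof.* The training covariates and the test covariate determine $Z$. If $Z$ is not regular, use least squares. Otherwise put
$$f_i^*=\tilde y_i+\varepsilon h\,p_ia_i,$$
with $a$ and $C$ from Proposition 3.4 and $\varepsilon=\delta/(2C)$. By (2),
$$S_{\rm LS}-S_{f^*}\ge(\varepsilon\delta-C\varepsilon^2)\,\frac{h^2s^4}{\|y\|_h^2}=\frac{\delta^2}{4C}\,\frac{h^2s^4}{\|y\|_h^2}.$$
Every step of the construction is measurable in $(H,y)$ and commutes with permutations of the indices. Hence $f^*$ is a learning rule. ∎

**Lemma 3.6 (Regular designs are typical).** *Suppose*
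$$48\kappa^{-2}\log N\le d\le(1-2\delta)N. \tag{17}$$
*Then the regular designs contain a nonempty open set. A design with i.i.d. centered nondegenerate Gaussian rows lies in this set with probability at least $1-2N^{-2}$.*

*Proof.* Consider the $N^2$ unit vectors $u_i$ and $(u_i\pm u_j)/\sqrt2$, $i<j$. The designs of rank $d$ with $|\langle v,Hv\rangle-h|<\kappa h$ for all these vectors form an open set. On it $|h_i-h|<\kappa h$, and $|h_{ij}|<\kappa h$ by polarization. Since $\kappa\le\delta$ and $h\le1-2\delta$, these designs are regular.

For Gaussian rows, $H$ projects onto a uniformly random $d$-dimensional subspace. For each fixed unit vector $v$,
$$\mathbb P\big(|\langle v,Hv\rangle-h|\ge\kappa h\big)\le2e^{-\kappa^2d/12}$$
(Dasgupta and Gupta, 2003, Lemma 2.2). A union bound completes the proof. ∎

**Corollary 3.7 (Distribution-free inadmissibility).**

1. *$R(P,f^*)\le R(P,\mathrm{LS})$ for every exchangeable law $P$.*
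2. *Under (17), the inequality is strict for every i.i.d. law such that the covariate has full support, the response given the covariate has no atoms, and $R(P,\mathrm{LS})<\infty$.*
3. *There is an absolute constant $n_0$ such that least squares is inadmissible over the class of all i.i.d. laws whenever $n,d\ge n_0$.*

*Proof.* Part 1 follows from Lemma 2.3. In part 2 the design is regular with positive probability, by Lemma 3.6. Given such a design, $e_1=p_1(y_1-\tilde y_1)\ne0$ almost surely, so the gain in (16) has positive expectation.

For part 3, take $\delta=\frac14$ and fix a regular $2d_0\times d_0$ design $Z_0$, which exists for large $d_0$ by Lemma 3.6. Put $n_0=2d_0$ and embed the rows of $Z_0$ in $\mathbb R^d$. Modify least squares only when the $N$ covariates are the rows of $Z_0$ together with $N-2d_0$ zero vectors. Zero covariates do not affect the fit, so in that case we may apply Theorem 3.5 to the $2d_0$ remaining pairs.

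The modified rule never has a larger score. Now let the covariate be uniform on the rows of $Z_0$ and the origin, and let the response be an independent standard normal. Under this law least squares has finite risk, and the modified rule has smaller risk. ∎

**Remark 3.8 (Scope of Theorem 3.5).** Regularity is checked on the observed covariates and is not an assumption on $P$. The rule $f^*$ uses the test covariate through $H$, so it need not be linear in that covariate. The predictor of Forster and Warmuth (2002) has the same feature.

## 4 Markov Layer

We turn to log loss. Responses take values in a Polish space $\mathcal Y$ with a $\sigma$-finite reference measure $\nu$, and "almost everywhere" refers to $\nu^N$. Fix the covariates. A rule then gives conditional densities $q_i(y)=q_i(y_i\mid y_{-i})$, with score $S_q=-\sum_i\log q_i$. We assume $0<q_i<\infty$ everywhere. Competitors need not be positive.

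### 4.1 The imputation chain

Let
$$K_iF(y)=\int F(y_{-i},t)\,q_i(t\mid y_{-i})\,\nu(dt),\qquad K=\frac1N\sum_iK_i .$$
The chain with kernel $K$ picks an index at random and redraws that response from the rule's forecast. It is a pseudo-Gibbs sampler in the sense of Heckerman et al. (2000).

We use two elementary properties. First, $K^N(y,\cdot)$ dominates a measure with strictly positive density, because the indices may be drawn in the order $1,\dots,N$. Second, by Fubini's theorem, a given null set is almost surely never visited from almost every starting point.

**Definition 4.1 (Three properties of forecasts).** The family $q$ is:

- *admissible* if no blind family of densities $q'$ has $S_{q'}\le S_q$ almost everywhere, with strict inequality on a set of positive measure;
- *compatible* if there is a measurable $\mu:\mathcal Y^N\to(0,\infty)$, not necessarily integrable, such that $q_i=\mu/\mu_i$ almost everywhere, where $\mu_i(y)=\int\mu(y_{-i},t)\,\nu(dt)$;
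- *recurrent* if, for every measurable $E$, the chain returns to $E$ almost surely from almost every point of $E$.

The second notion is the functional compatibility of Hobert and Casella (1998). If some covariates coincide, a competitor can be averaged over the permutations that fix $z$. Concavity of the logarithm preserves domination, so requiring symmetric competitors would change nothing.

**Lemma 4.2 (Tilting).** *Let $F:\mathcal Y^N\to[1,2]$ be measurable. Then $q_i'=q_iF/K_iF$ is a blind family of densities, $\frac12\le q_i'/q_i\le2$, and*
$$S_{q'}-S_q\le N\log(KF/F)\quad\text{at every }y.$$

*Proof.* The function $K_iF$ does not depend on $y_i$ and normalizes $q_iF$. The score difference is $\sum_i\log(K_iF/F)$. Apply Jensen's inequality. ∎

The next lemma is a version of the cutoff method of Blyth (1951).

**Lemma 4.3 (Cutoffs imply admissibility).** *Let $q$ be compatible with $\mu$, and write $\|\cdot\|$ for the norm of $L^2(\mu\,d\nu^N)$. Suppose there are square-integrable $F_k:\mathcal Y^N\to[0,1]$ with $F_k\to1$ pointwise and $\|F_k-K_iF_k\|\to0$ for every $i$. Then $q$ is admissible.*

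*Proof.* Suppose $S_{q'}\le S_q$ almost everywhere, and put
$$v_i=\log\frac{q_i+q_i'}{2q_i}.$$
Then $v_i\ge-\log2$ and $K_ie^{v_i}=1$. By concavity, $\sum_iv_i\ge0$ almost everywhere. Since $e^v\ge1+v+v^2/4$ for $v\ge-\log2$,
$$K_iv_i\le-\tfrac14K_i(v_i^2),\qquad K_i(v_i^2)\le4\log2 .$$

Fix $k$, and put $\phi_i=K_iF_k$ and $\psi=\min_i\phi_i$. By compatibility, $K_i$ preserves integrals against $\mu$ and is an orthogonal projection on $L^2$. The function $\phi_i$ does not depend on $y_i$, so $\phi_iv_i\in L^2$. Also $0\le\phi_i^2-\psi^2\le2\phi_i(\phi_i-\psi)$. Therefore
$$0\le\sum_i\int\psi^2v_i\,\mu\,d\nu^N\le\sum_i\Big(-\tfrac14\|\phi_iv_i\|^2+2\|\phi_i-\psi\|\,\|\phi_iv_i\|\Big).$$
By Cauchy–Schwarz,
$$\sum_i\|\phi_iv_i\|^2\le64\sum_i\|\phi_i-\psi\|^2\le64\sum_{i,j}\|\phi_i-\phi_j\|^2 .$$
As $k\to\infty$, the right side tends to zero and $\phi_i\to1$ pointwise. Fatou's lemma gives $v_i=0$, that is, $q'=q$ almost everywhere. ∎

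### 4.2 Characterization theorem

**Intuition for Theorem 4.4.** If the chain can escape, a hitting probability supplies an improving tilt. If it cannot, it has an invariant measure, and the conditionals of that measure score at least as well as $q$. When they coincide with $q$, recurrence supplies the cutoffs of Lemma 4.3, as in Eaton (1992).

**Theorem 4.4 (Admissible forecasts).** *A strictly positive family $q$ is admissible if and only if it is compatible and recurrent.*

*Proof.* Write $T_E$ for the first time $t\ge0$ at which the chain is in $E$.

*(i) Admissibility implies recurrence.* Put $F(y)=1+\mathbb P_y(T_E<\infty)$. Then
$$F(y)-KF(y)=\mathbf 1_E(y)\,\mathbb P_y(\text{no return to }E). \tag{18}$$
If $q$ is not recurrent, then for some $E$ this is positive on a set of positive measure. Lemma 4.2 then gives a dominating family.

*(ii) Admissibility implies compatibility.* By the two elementary properties above, the chain is irreducible with maximal irreducibility measure equivalent to $\nu^N$. Let $E$ have positive measure. By (i) and the avoidance of null sets, the chain returns to $E$ infinitely often from almost every point of $E$. By irreducibility, the expected number of visits to $E$ is then infinite from every starting point.

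An irreducible chain with this property has a $\sigma$-finite invariant measure equivalent to its maximal irreducibility measure (Meyn and Tweedie, 2009, Theorems 10.0.1 and 10.4.9). Let $\mu$ be its density. Invariance reads
$$\mu=\frac1N\sum_i\mu_iq_i\quad\text{almost everywhere.}$$
In particular each $\mu_i$ is finite almost everywhere. The densities $q_i'=\mu/\mu_i$ satisfy $N^{-1}\sum_iq_i/q_i'=1$. By the arithmetic–geometric mean inequality,
$$S_{q'}-S_q=\sum_i\log(q_i/q_i')\le0,$$
with equality only where every ratio equals one. Admissibility forces $q=q'$ almost everywhere.

*(iii) Compatibility and recurrence imply admissibility.* Let $E$ have finite $\mu$-measure. For $\theta\in(0,1)$ put $F(y)=\mathbb E_y\theta^{T_E}$. Then $\mathbf 1_E\le F\le1$. Moreover $F\le\sum_t\theta^tK^t\mathbf 1_E$, so $F$ is integrable. Off $E$ we have $F=\theta KF\le KF$. Hence
$$\frac1N\sum_i\|F-K_iF\|^2=\langle F,F-KF\rangle\le\int_E(1-KF)\,\mu\,d\nu^N .$$
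By recurrence and dominated convergence, the right side tends to zero as $\theta\uparrow1$. Apply this to sets of finite measure increasing to $\mathcal Y^N$, and use Lemma 4.3. ∎

### 4.3 Equivariance and transience

Now let $\mathcal Y=\mathbb R^m$ with Lebesgue measure, and let $V$ be a linear subspace of $\mathcal Y^N$, which may depend on $z$. In density estimation, take $V=\{(b,\dots,b):b\in\mathbb R^m\}$. In regression, take the column space of $Z$. Let $\Omega$ be the set of $y$ for which no $y_{-i}$ is the restriction of an element of $V$.

We use one classical fact. A random walk with absolutely continuous steps almost surely visits each compact set only finitely often on either of the following groups:

- the group $\mathbb R^k$ with $k\ge3$ (Chung and Fuchs, 1951);
- the non-unimodular group of maps $x\mapsto bx+v$ of $\mathbb R^k$, with $b>0$ and $k\ge1$ (Guivarc'h et al., 1977; see also Peigné and Woess, 2011).

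**Theorem 4.5 (Equivariant forecasters are dominated on every data set).** *Let $q$ be a learning rule with strictly positive forecasts. There is a learning rule $q'$ with $\frac12\le q'/q\le2$ and $S_{q'}\le S_q$ on every data set, with the following further property.*

*Suppose that, at covariates $z$, all the $q_i$ are bounded away from zero on some common nonempty open set, and that one of these conditions holds:*

- *(a) $\dim V\ge3$, and $q_i(y+v)=q_i(y)$ for all $i$, all $y$ and all $v\in V$;*
- *(b) $\dim V\ge1$, $\Omega\ne\varnothing$, and $q_i(by+v)=b^{-m}q_i(y)$ for all $i$, $y\in\Omega$, $b>0$ and $v\in V$.*

*Then $S_{q'}(z,y)<S_q(z,y)$ for every $y$.*

*Proof.* We first show that, at such a $z$, some open set is visited only finitely often.

*Coordinates.* In case (a), let $\mathcal G=V$ act by translations on the whole space, and put $\mathcal S=V^\perp$. In case (b), let $\mathcal G$ be the group of maps $y\mapsto by+v$, let $\mathcal S$ be the unit sphere of $V^\perp$, and run the chain on $\Omega$. The set $\Omega$ is open, $\mathcal G$-invariant and of full measure. The chain stays in it, because the values of a redrawn coordinate that would leave $\Omega$ lie in finitely many proper affine subspaces.

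In both cases each state is uniquely $\gamma x$ with $\gamma\in\mathcal G$ and $x\in\mathcal S$, and $K$ commutes with $\mathcal G$.

*Minorization.* Choose an open box of states on which every $q_i\ge c_0>0$. Updating the coordinates in order shows that $K^N(y,dy')\ge(c_0/N)^N\,dy'$ for $y,y'$ in the box. After applying an element of $\mathcal G$, we may assume the box meets $\mathcal S$. There are then a relatively compact open neighborhood $O$ of the identity, a bounded nonempty open set $\mathcal S_0\subset\mathcal S$, and $\alpha\in(0,1)$ such that
$$K^N(\gamma x,\cdot)\ge\alpha\operatorname{Law}(\gamma\gamma'x')\qquad(\gamma\in\mathcal G,\ x\in\mathcal S_0).$$
Here $\gamma'$ and $x'$ are independent and uniform on $O$ and $\mathcal S_0$.

*Regeneration.* Apply the splitting of Nummelin (1978) to the chain observed every $N$ steps. At a state $\gamma x$ with $x\in\mathcal S_0$, toss a coin with success probability $\alpha$. On success move to $\gamma\gamma'x'$ with fresh $\gamma',x'$. On failure use the residual kernel, which is also equivariant. Let $\Gamma_j$ be the value of $\gamma$ at the $j$th success.

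By equivariance, the path after that success is the image under $\Gamma_j\gamma_j'$ of an independent split chain started at $x_j'$. Let $\beta_j$ be the group coordinate at the first success of that chain. Then
$$\Gamma_{j+1}=\Gamma_j\gamma_j'\beta_j,$$
where the pairs $(\gamma_j',\beta_j)$ are i.i.d. and $\gamma_j'$ is independent of $\beta_j$.

If a first success fails to occur with positive probability, there are almost surely finitely many successes. Otherwise $(\Gamma_j)$ is a random walk with absolutely continuous steps. In either case only finitely many successes occur with $\gamma\in O$. Each visit to $O\mathcal S_0$ produces such a success with conditional probability $\alpha$. By the conditional Borel–Cantelli lemma, there are finitely many visits. This holds from every starting state, and hence in each residue class of times modulo $N$.

*The competitor.* Enumerate the open boxes with rational corners as $E_1,E_2,\dots$. For all covariates define
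$$F_0(z,y)=\sum_{k\ge1}\frac{2^{-k}}{N!}\sum_{\pi}\mathbb P^z_y(T_{\pi E_k}<\infty),\qquad F=1+\sum_{t\ge0}2^{-t-1}K^tF_0,$$
where $\pi$ ranges over permutations of the $N$ indices. The function $F$ is jointly measurable, invariant under relabelling of the pairs, and takes values in $[1,2]$. By (18), $KF\le F$. Lemma 4.2 therefore defines a learning rule $q'$ with $S_{q'}\le S_q$.

At the covariates under consideration, some $E_k$ lies inside $O\mathcal S_0$. The probability of no return to $E_k$ is positive on a subset of $E_k$ of positive measure, since otherwise almost every point of $E_k$ would return infinitely often. Thus $F_0-KF_0>0$ on a set of positive measure. It follows that
$$F-KF\ge2^{-N-1}K^N(F_0-KF_0)>0$$
at every $y$. ∎

**Remark 4.6 (Rules covered).** Case (a) includes Gaussian kernel density estimation with fixed bandwidth in $\mathbb R^m$, $m\ge3$. It also includes flat-prior Gaussian regression with at least three covariates, on designs of full rank with all $h_i<1$. Case (b) includes the kernel estimator on the line with bandwidth proportional to the sample standard deviation, for $n\ge2$. By Lemma 2.3, $q'$ has strictly smaller risk under every exchangeable law for which the loss of $q$ is integrable and the hypotheses hold with positive probability.

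## 5 Separation of the Two Losses

We return to the notation of Example 2.4. The first obstruction applies to both losses, and is the leave-one-out form of the classical two-dimensional admissibility argument. The second applies only to squared loss.

**Proposition 5.1 (No improvement in dimensions one and two).** *Let $Z$ have rank $d\le2$, with every $h_i<1$.*

1. *A blind family $f$ with $S_f\le S_{\rm LS}$ almost everywhere equals $\tilde y$ almost everywhere.*
2. *The equivariant forecasts $q_i=\mathcal N(\tilde y_i,1/p_i)$ are admissible under log loss.*

*Proof.* Put $\mu(y)=\exp(-s^2/2)$, so that $\partial_i\mu=-e_i\mu$. The full conditionals of $\mu$ are the $q_i$. On the column space $V$ there are smooth compactly supported $\varphi_k:V\to[0,1]$ with $\varphi_k\to1$ pointwise and $\int_V|\nabla\varphi_k|^2\to0$, namely the usual logarithmic cutoffs. Put $F_k(y)=\varphi_k(Hy)$. Then $\|\nabla F_k\|\to0$ in $L^2(\mu)$.

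The Gaussian Poincaré inequality gives $\|F_k-K_iF_k\|^2\le\|\partial_iF_k\|^2/p_i$. Part 2 follows from Lemma 4.3.

For part 1, put $b=f-\tilde y$. The hypothesis says $|b|^2\le2\langle b,r\rangle$. In particular $|b|\le2|r|$, so the integrals below converge absolutely. Since $b_i$ does not depend on $y_i$, integration by parts gives
$$\|F_kb\|^2\le\sum_i\frac2{p_i}\int F_k^2\,b_ie_i\,\mu\,dy=\sum_i\frac4{p_i}\int F_kb_i\,\partial_iF_k\,\mu\,dy\le\frac{4\,\|F_kb\|\,\|\nabla F_k\|}{\min_ip_i}.$$
Thus $\|F_kb\|\to0$, and Fatou's lemma gives $b=0$ almost everywhere. ∎

**Proposition 5.2 (Coherence cannot be ignored).** *Let $N=2d$, and let each standard basis vector of $\mathbb R^d$ occur twice as a covariate. If $f$ is blind and $S_f(y)\le S_{\rm LS}(y)$ for every $y$, then $f=\tilde y$.*

*Proof.* Least squares predicts each response by its partner's. Call a pair *discordant* if its two responses differ. We prove $f_i=\tilde y_i$ by induction on the number $k$ of discordant pairs among those not containing $i$.

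Given $y_{-i}$, set $y_i$ equal to its partner's response. An index in a discordant pair of the completed vector sees $k-1$ other discordant pairs, so by induction $f$ agrees with $\tilde y$ there. When $k=0$ there are no such indices. In either case these indices account for all of $S_{\rm LS}(y)$. Every other error of $f$ must therefore vanish, and $f_i=y_i=\tilde y_i$. ∎

**Interpretation.** The paired design has perfectly balanced leverages, so the bound on $h_{ij}$ cannot be dropped from Definition 3.1. For $d\ge3$, Theorem 4.5 still applies to its Gaussian forecasts. On this design the forecast densities can be strictly improved at every $y$, although their means cannot be improved under squared loss.

## 6 Gaussian Laboratory

The guarantee of Theorem 3.5 needs no model, but a model helps to gauge its size. Assume (17). Let the data be i.i.d. with $z_i\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is nonsingular. Let $y_i$ equal $\beta^\top z_i$ plus independent noise with mean zero and variance $\tau^2>0$.

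By Lemma 3.6 the design is regular with probability at least $\frac12$. Hence
$$\mathbb E\big[hs^2\,\mathbf 1\{Z\text{ regular}\}\big]\ge\tfrac12h(N-d)\tau^2\ge\delta d\tau^2,\qquad \mathbb E\|y\|_h^2\le N\beta^\top\Sigma\beta+2d\tau^2 .$$
Theorem 3.5, Lemma 2.3 and Cauchy–Schwarz give
$$R(P,\mathrm{LS})-R(P,f^*)\ \ge\ c\,\delta^2\,\frac{h^2\tau^4}{\beta^\top\Sigma\beta+2h\tau^2}.$$

The excess risk of least squares in this model is $\tau^2d/(n-d-1)$, which is at most $h\tau^2/\delta$. When $\beta^\top\Sigma\beta\le h\tau^2$, the rule $f^*$ therefore removes at least the fraction $c\delta^3/3$ of that excess, uniformly in $n$ and $d$. No rule can remove more than all of it. In this regime the gain in (16) is optimal up to a factor depending only on $\delta$.

## 7 Discussion

The inadmissibility of least squares survives the removal of every assumption on the response. The normal equations express each residual in terms of the others. On an incoherent design, this lets an adjustment that would need $y_i$ be carried out by the predictions that are allowed to see $y_i$. On the paired design the transfer fails, in agreement with the nonparametric admissibility of sample means.

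Under log loss, compatibility and recurrence give a complete answer for positive forecasts and the leave-one-out score. The dominations in Theorems 3.5 and 4.5 pass to all i.i.d. laws. The admissibility conclusions concern the leave-one-out comparison, and they do not assert admissibility within the smaller i.i.d. class.

Some questions are left open. We have not optimized $c$, $\kappa$ or $n_0$, and we do not know the least dimension in which least squares can be dominated. For fixed $d$ and exponentially large $n$, or for $d$ close to or above $n$, our strict improvement uses special covariate laws. We also do not know whether a dominating rule can be linear in the test covariate, or how to construct one that is itself admissible.

## References

Allen, D. M. (1974). The relationship between variable selection and data augmentation and a method for prediction. *Technometrics* 16, 125–127.

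Baranchik, A. J. (1973). Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. *Ann. Statist.* 1, 312–321.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

Boisbunon, A. and Maruyama, Y. (2014). Inadmissibility of the best equivariant predictive density in the unknown variance case. *Biometrika* 101, 733–740.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.

Brown, L. D., George, E. I. and Xu, X. (2008). Admissible predictive density estimation. *Ann. Statist.* 36, 1156–1170.

Cellier, D., Fourdrinier, D. and Robert, C. (1989). Robust shrinkage estimators of the location parameter for elliptically symmetric distributions. *J. Multivariate Anal.* 29, 39–52.

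Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* 42, 2340–2381.

Chung, K. L. and Fuchs, W. H. J. (1951). On the distribution of values of sums of random variables. *Mem. Amer. Math. Soc.* 6.

Cohen, M. P. and Kuo, L. (1985). The admissibility of the empirical distribution function. *Ann. Statist.* 13, 262–271.

Copas, J. B. (1983). Regression, prediction and shrinkage. *J. R. Stat. Soc. B* 45, 311–354.

Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms* 22, 60–65.

Eaton, M. L. (1992). A statistical diptych: admissible inferences—recurrence of symmetric Markov chains. *Ann. Statist.* 20, 1147–1179.

Evans, S. N. and Stark, P. B. (1996). Shrinkage estimators, Skorokhod's problem and stochastic integration by parts. *Ann. Statist.* 24, 809–815.

Fathi, M., Goldstein, L., Reinert, G. and Saumard, A. (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Ann. Statist.* 50, 2737–2766.

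Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.* 64, 76–102.

Guivarc'h, Y., Keane, M. and Roynette, B. (1977). *Marches Aléatoires sur les Groupes de Lie.* Lecture Notes in Mathematics 624, Springer.

Gutmann, S. (1982). Stein's paradox is impossible in problems with finite sample space. *Ann. Statist.* 10, 1017–1020.

Heckerman, D., Chickering, D. M., Meek, C., Rounthwaite, R. and Kadie, C. (2000). Dependency networks for inference, collaborative filtering, and data visualization. *J. Mach. Learn. Res.* 1, 49–75.

Hobert, J. P. and Casella, G. (1998). Functional compatibility, Markov chains, and Gibbs sampling with improper posteriors. *J. Comput. Graph. Statist.* 7, 42–60.

Joshi, V. M. (1979). Joint admissibility of the sample means as estimators of the means of finite populations. *Ann. Statist.* 7, 995–1002.

Komaki, F. (2001). A shrinkage predictive distribution for multivariate normal observables. *Biometrika* 88, 859–864.

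Kur, G., Putterman, E. and Rakhlin, A. (2023). On the variance, admissibility, and stability of empirical risk minimization. *NeurIPS.*

Meeden, G., Ghosh, M. and Vardeman, S. (1985). Some admissible nonparametric and related finite population sampling estimators. *Ann. Statist.* 13, 811–817.

Meyn, S. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43, 309–318.

Peigné, M. and Woess, W. (2011). Stochastic dynamical systems with weak contractivity properties I. *Colloq. Math.* 125, 31–54.

Stein, C. (1960). Multiple regression. In *Contributions to Probability and Statistics*, 424–443. Stanford University Press.

Stone, M. (1974). Cross-validatory choice and assessment of statistical predictions. *J. R. Stat. Soc. B* 36, 111–147.

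Takanashi, K. and McAlinn, K. (2023). Inadmissibility and transience. arXiv:2310.17891.

Takanashi, K. and McAlinn, K. (2026). An entropy-energy identity for predictive Kullback–Leibler regret in infinitely divisible location models. arXiv:2605.27253.
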